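# A LOAD IDENTITY FOR VEHICLE ROUTING WITH STOCHASTIC DEMAND

Claude

*Autonomous unpublished manuscript*

We give a short proof of the limit theorem of Bertsimas (1992) for a priori routing and re-optimization. The setting is a single vehicle with split deliveries, bounded i.i.d. demands, $n$ random customers in the unit square, and a capacity that is either much smaller or much larger than $\sqrt n$. The proof rests on an elementary identity: the length of any route equals the radial bound plus a nonnegative slack on each edge, and restocking edges have no slack. Lower and upper bounds follow together, for every realization of the demand. For large capacity we assume uniform locations and, like the original proof, quote the known limits of the uncapacitated problems. The identity also yields Bertsimas's $2+O(1/n)$ guarantee for the cyclic heuristic, for i.i.d. demands in any symmetric metric with an optimal initial tour.

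---

A vehicle of capacity $Q$ must serve $n$ customers whose demands are random. Its operator may compute a best route for each realization, which is called re-optimization. Alternatively, the operator may keep one a priori sequence and restock whenever the vehicle runs out. Bertsimas (1992) studied two versions of the second plan: Strategy **a** visits every customer, and Strategy **b** skips those with no demand.

His Theorem 5, which we take as the main theorem, gives the asymptotic cost of all three strategies for random customers in the plane. His Theorem 3 is the principal worst case result. We prove both in full, without using any result of that paper.

### The Idea

A vehicle is used most efficiently when it moves straight away from the depot while full, or straight toward it while empty. We measure how far each edge falls short of this ideal and call the shortfall its *slack*. The total slack is exactly the excess of the route's length over the classical radial bound. Slack is never negative, which gives the lower bound. A restocking trip has none, wherever it occurs, which gives the upper bound. We therefore never need the probability that the vehicle restocks at a given customer.

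### Earlier Work

The radial bound and averaging over the starting point of a tour go back to Haimovich and Rinnooy Kan (1985). Bertsimas's proof of the limit theorem combines four ingredients: formulas for the expected length in terms of restocking probabilities, a trip-by-trip lower bound, an analysis of the cyclic heuristic, and a bound of Altinkemer and Gavish (1987).

The simplest later approach that we know is that of Gupta, Nagarajan and Ravi (2012). They start the vehicle with a uniformly random load, which makes the expected restocking cost equal to the radial bound. Strategies **a** and **b** start full, however, so reaching them this way takes a further comparison, and the lower bound takes a separate argument. The same authors proved Bertsimas's conjecture that the cyclic heuristic has a constant ratio for nonidentical demands. Legault et al. (2025, Theorem 11) prove a related limit theorem for the per-customer cost.

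The closest antecedent of our identity is Lemma 8 of Zhao and Xiao (2026). It uses summation by parts to write the expected restocking cost along a fixed tour as the radial bound plus a correction, in order to select an initial load. Recording the load on each edge is also familiar from flow formulations (Gavish and Graves 1978).

Our contribution is the proof, not the bounds. We apply summation by parts to *arbitrary* routes and center the load at $Q/2$. One computation then gives the lower bound and the upper bound for all three strategies. The limit theorem follows with no random initial load, no rotation of the tour, and no formula for the expected length.

Section 1 fixes the model, and Section 2 proves the identity. Section 3 derives the bounds and the worst case guarantees. Section 4 proves the limit theorem, using only Sections 2 and 3.1.

## 1. DEFINITIONS AND NOTATION

The depot is node $0$ and the customers are $1,\dots,n$. The distances $d(i,j)$ are symmetric and satisfy the triangle inequality. Write $r_i=d(0,i)$, so that $r_0=0$. Let $\bar r$ and $r_{\max}$ be the mean and the maximum of $r_1,\dots,r_n$.

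Customer $i$ has a random demand $D_i\in\{0,\dots,Q\}$. Put

$$S=\{i:D_i>0\},\qquad W=\sum_{i=1}^n D_i,\qquad \rho=\frac2Q\sum_{i=1}^n D_i r_i .$$

The quantity $\rho$ is the *radial bound*. Expectations are over the demands, with the locations fixed. We speak of deliveries; for collections, read "unused capacity" for "load."

A *route* is a closed walk from the depot that carries a load in $[0,Q]$ on each edge it traverses. The load may be reset at the depot. At a customer it falls by the amount delivered, and customer $i$ receives $D_i$ in total. Let $R$ be the least length of a route for the realized demands.

Deliveries may be split, as they are under both a priori strategies. Bertsimas's comparison with re-optimization presupposes this convention. Without it the limit theorem fails, for example when $Q=3$ and every demand is $2$.

A *tour* $\sigma$ leaves the depot, visits some customers once each, and returns. Its length is $|\sigma|$. If $\sigma$ contains $S$, it generates a route as follows.

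**Restocking rule.** Leave the depot full and serve the customers in the order of $\sigma$. Whenever the load falls to zero, go to the depot and refill. Then return to the same customer if some of its demand remains, and otherwise proceed to the next node of $\sigma$.

Let $L(\sigma)$ be the length of this route. An *a priori sequence* is a tour $\tau$ through all the customers, and $\tau_S$ is the tour obtained from it by skipping those outside $S$. The optimal expected lengths under Strategy **a**, Strategy **b** and re-optimization are

$$V_a=\min_\tau E[L(\tau)],\qquad V_b=\min_\tau E[L(\tau_S)],\qquad V_*=E[R].$$

Their uncapacitated counterparts are

$$T_a=\min_\tau|\tau|,\qquad T_b=\min_\tau E\,|\tau_S|,\qquad T_*=E\Big[\min_\tau|\tau_S|\Big].$$

These are the values of the traveling salesman problem (TSP), the probabilistic TSP and the re-optimized TSP. By the triangle inequality, $T_*\le T_b\le T_a$.

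## 2. THE LENGTH OF A ROUTE

If a route travels from $u$ to $v$ with load $\ell$, define the *slack* of that edge to be

$$s=d(u,v)-\Big(\frac{2\ell}{Q}-1\Big)(r_v-r_u).$$

**Theorem 1.** *For every demand vector and every route,*

$$\text{length}=\rho+\sum_{\text{edges}}s. \tag{1}$$

*Each slack lies in $[0,\,2d(u,v)]$. It is zero on an edge that leaves the depot full or enters the depot empty.*

**Proof.** The walk is closed, so $\sum(r_v-r_u)=0$. In the sum $\sum \ell\,(r_v-r_u)$, each visit to customer $i$ contributes $r_i$ times the incoming load minus the outgoing load. This is $r_i$ times the amount delivered. Visits to the depot contribute nothing, since $r_0=0$. The sum therefore equals $\sum_i D_ir_i$, and (1) follows.

The range of $s$ follows from $|2\ell/Q-1|\le1$ and $|r_v-r_u|\le d(u,v)$. Substituting $(u,\ell)=(0,Q)$ or $(v,\ell)=(0,0)$ gives $s=0$. ∎

## 3. BOUNDS AND WORST CASE GUARANTEES

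### 3.1. Bounds for the Three Strategies

**Proposition 1.** *For every demand vector and every tour $\sigma$ containing $S$,*

$$\rho\le R\le L(\sigma)\le\rho+2|\sigma|, \tag{2}$$

$$|\sigma|\le L(\sigma)\le|\sigma|+2r_{\max}W/Q. \tag{3}$$

*Consequently, for any distribution of the demand vector and each $x\in\{a,b,*\}$,*

$$E[\rho]\le V_x\le E[\rho]+2T_x, \tag{4}$$

$$T_x\le V_x\le T_x+2r_{\max}E[W]/Q. \tag{5}$$

**Proof.** Slacks are nonnegative, so $\rho\le R$. The route generated by $\sigma$ consists of restocking edges, whose slack is zero, and edges of $\sigma$, each used at most once. Its total slack is thus at most $2|\sigma|$, which proves (2).

A restocking at customer $i$ lengthens $\sigma$ by $r_i+r_j-d(i,j)$, where $j$ is either $i$ or its successor. This amount lies in $[0,2r_i]$. The vehicle empties at most $W/Q$ times, which proves (3).

For the upper bounds in (4) and (5), apply (2) and (3) to the tour that attains $T_x$, and take expectations. This tour depends on $S$ when $x=b$ or $x=*$. The lower bounds follow from the first inequalities in (2) and (3), except for $T_*\le V_*$. That one holds because any route can be shortcut to a tour of $S$. ∎

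### 3.2. Guarantees for Heuristics

Given a sequence $\tau=(0,1,\dots,n,0)$, the *cyclic heuristic* considers the $n$ rotations $\tau_k=(0,k,\dots,n,1,\dots,k-1,0)$. It selects a rotation $\tau_H$ that minimizes $E[L(\tau_k)]$. The next result contains Bertsimas's Theorem 3. We keep his averaging over rotations, but Theorem 1 replaces his calculation with restocking probabilities.

**Theorem 2.** *Let the demands be i.i.d. with mean $\mu>0$, and suppose $|\tau|\le\alpha T_a$. Then*

$$E[L(\tau_H)]\le\Big(1+\alpha-\frac{\alpha}{n}+\frac{Q}{n\mu}\Big)V_a .$$

*In particular, for fixed $Q$ and $\mu$, an optimal TSP tour gives the ratio $2+O(1/n)$.*

**Proof.** In each rotation, give the $j$th customer visited the demand $D_j$. Since the demands are i.i.d., this changes neither the expected length nor $E[\rho]=2n\mu\bar r/Q$. Now fix the demands. All $n$ rotations carry the same loads and restock at the same positions.

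Let $C\le|\tau|$ be the length of the cycle $(1,\dots,n,1)$. For $1\le j<n$, the edge from position $j$ to position $j+1$ is either omitted in every rotation or traveled in every rotation with the same load. In the second case it runs through all $n$ edges of the cycle. The differences $r_v-r_u$ then cancel, and its $n$ slacks add up to $C$.

The $n$ final edges have total slack at most $2n\bar r$. Every other edge leaves the depot full or enters it empty. Averaging (1) over the rotations and the demands gives

$$E[L(\tau_H)]\le E[\rho]+\Big(1-\frac1n\Big)|\tau|+2\bar r .$$

Here $2\bar r=E[\rho]\,Q/(n\mu)$, and both $E[\rho]$ and $T_a$ are at most $V_a$ by Proposition 1. ∎

We also recover Bertsimas's Theorem 4, which gives the ratio $Q+1$, and a constant ratio of the kind first proved by Gupta, Nagarajan and Ravi (2012).

**Corollary 1.** *For any distribution of the demand vector and $x\in\{a,b\}$, a sequence that attains $T_x$ has expected length at most $\min(3,Q+1)\,V_x$ under Strategy $x$.*

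**Proof.** By Proposition 1, the expected length is at most $E[\rho]+2T_x\le3V_x$. If $Q=1$, the vehicle empties once at each $i\in S$, at an added cost of at most $2r_i$. The expected length is then at most $E[\rho]+T_x\le2V_x$. ∎

## 4. ASYMPTOTICS FOR RANDOM CUSTOMERS IN THE PLANE

Let $X_1,X_2,\dots$ be i.i.d. points in the unit square. Place the customers at $X_1,\dots,X_n$ and the depot at the origin, and let $E[r]$ be the mean distance of $X_1$ from the origin. The demands are i.i.d. copies of a fixed random variable $D\in\{0,\dots,K\}$, independent of the locations. Put $\mu=E[D]$ and $p=\Pr\{D>0\}$. The capacity is $Q_n\ge K$.

For any $n$ points in the square,

$$T_a\le3\sqrt n+4. \tag{6}$$

This is the classical strip argument (Few 1955). Cut the square into $k=\lceil\sqrt n\,\rceil$ horizontal strips, and zigzag along their lower edges, a distance of at most $k+1$. Reach each point by a vertical round trip of length at most $2/k$, and then return to the origin.

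For large capacity, the constants in the theorem are defined by the uncapacitated problems. If the points are uniform, there are constants $\beta_{TSP}$ and $\beta(p)$ such that, almost surely,

$$\frac{T_a}{\sqrt n}\to\beta_{TSP},\qquad \frac{T_b}{\sqrt n}\to\beta(p),\qquad \frac{T_*}{\sqrt n}\to\beta_{TSP}\sqrt p. \tag{7}$$

The first limit is due to Beardwood, Halton and Hammersley (1959), and the other two to Jaillet (1985, 1993). Including the depot changes each length by at most $2\sqrt2$, and we set $\beta(0)=0$. Bertsimas also takes these limits as known. We use them only in Case 3 below.

**Theorem 3** (Bertsimas 1992, Theorem 5)**.** *The following statements hold almost surely.*

1. *If $Q_n=Q$ is constant, then $V_x/n\to2\mu E[r]/Q$ for each $x\in\{a,b,*\}$.*

2. *If $Q_n/\sqrt n\to0$, then $Q_nV_x/n\to2\mu E[r]$ for each $x\in\{a,b,*\}$.*

3. *If $Q_n/\sqrt n\to\infty$ and the points are uniform, then*

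$$\frac{V_a}{\sqrt n}\to\beta_{TSP},\qquad \frac{V_b}{\sqrt n}\to\beta(p),\qquad \frac{V_*}{\sqrt n}\to\beta_{TSP}\sqrt p .$$

**Proof.** *Cases 1 and 2.* The first case is contained in the second. Since $E[\rho]=2n\mu\bar r/Q_n$ and $T_x\le T_a$, (4) and (6) give

$$0\le\frac{Q_nV_x}{n}-2\mu\bar r\le\frac{2Q_n(3\sqrt n+4)}{n}\to0 .$$

By the strong law of large numbers, $\bar r\to E[r]$ almost surely.

*Case 3.* Since $r_{\max}\le\sqrt2$ and $E[W]=n\mu$, (5) gives

$$0\le\frac{V_x-T_x}{\sqrt n}\le\frac{2\sqrt2\,\mu\sqrt n}{Q_n}\to0 .$$

The three limits now follow from (7). ∎

## 5. CONCLUDING REMARKS

Inequality (2) holds for each realization, so Cases 1 and 2 use nothing about the demands except their bound and their common mean. They remain true under arbitrary dependence between customers. In those cases, if $\mu E[r]>0$, every sequence of length $o(n/Q_n)$ is asymptotically as good as re-optimization under either a priori strategy. The strip tour is one such sequence, and it need not be rotated.

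Like the original theorem, Theorem 3 gives no limit when $Q_n$ is of order $\sqrt n$. There the radial bound and the tour length are comparable, and (4) determines the cost only up to a constant factor.
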